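# Optimal Multi-Category Fairness in Sponsored Search Auctions for General Bid Ratio Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chawla, Ilvento and Jagadeesan designed ad auctions that are envy-free across categories and total variation fair within each category, provided that bids obey a bid ratio constraint. For a fixed constraint, their mechanisms retain a fraction of the unfair optimum that decays polynomially in the number $k$ of advertisers per category. We determine the best possible fraction, up to a factor $1+O((\log\log k)^2/\log k)$, for every super-multiplicative bid ratio constraint. It is an explicit inter-category factor times the value of a one-dimensional game, and a truthful, metric-oblivious mechanism attains it. For the original constraint $f_l$, the game has value $l(1-k^{-1/l})/\ln k$, which replaces a guarantee of about $k^{-1/l}$. The matching impossibility result covers all online mechanisms and, within one category, all offline ones. In particular, total variation fairness rules out a constant approximation. If only sets of at most $m$ ads are protected, the same characterization holds within a category with $m$ in place of $k$.

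## 1 Introduction

Ad auctions help decide who hears about a job, an apartment or a loan. They can discriminate even when no advertiser does. If two employers bid almost the same amounts on Alice and on Bob, a highest-bid-wins rule may still show Alice only one job and Bob only the other.

Chawla, Ilvento and Jagadeesan [3] proposed dividing the responsibility. Advertisers obey a *bid ratio constraint*, which keeps their bids on similar users multiplicatively close. The platform then shows similar users a similar mix of ads within each category, and ensures that no user envies another's exposure to her preferred categories. The first guarantee, **total variation fairness**, protects every set of ads at once. Alice sees high-paying jobs about as often as Bob, however "high-paying" is defined.

The cost of this protection has been unclear. Under the constraint $f_l(d)=\left(\frac{1+d}{1-d}\right)^{1/l}$, the main theorem of [3] guarantees the fraction

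$$\gamma\left((k-1)^{-1/l}\,\frac{k-1}{k}+\frac1k\right),\qquad \gamma=\frac{1}{1+\beta^{-1}+\dots+\beta^{-C}},\tag{1}$$

of the unfair optimum. Here $k$ bounds the size of a category, $C$ bounds the number of categories a user prefers, and $\beta\ge1$ is the permitted envy. This guarantee vanishes polynomially in $k$. The upper bounds in [3] for general mechanisms do not vanish with $k$ at all.

How much utility must a fair platform give up? And how does the answer depend on the constraint that advertisers are asked to obey?

### Our Contributions

#### The optimal fair value

We associate with each bid ratio constraint $f$ a game on the half-line, with value $V_f(\ln k)$. Our main result (Theorem 9) is that the best fraction guaranteed by any fair online mechanism is

$$\gamma\cdot V_f(\ln k)\cdot\left(1+O\!\left(\frac{(\ln\ln k)^2}{\ln k}\right)\right).$$

This holds for every super-multiplicative $f$, when $k$ is large and there are more than $C$ categories. The fraction $\gamma V_f(\ln k)$ is achievable for every $k\ge2$. For $f_l$, it improves (1) to

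$$\gamma\cdot\frac{l\,(1-k^{-1/l})}{\ln k}.$$

In general $V_f(\ln k)$ has order $f^{-1}(e^{2/\ln k})$, which tends to zero. This settles, negatively, a question left by Chawla and Jagadeesan [4]: whether total variation fairness is compatible with a constant approximation.

#### One family of mechanisms suffices

Within a category, our mechanism draws a random exponent $\rho$ and allocates in proportion to the $\rho$-th powers of the bids. Only the distribution of $\rho$ depends on $f$. The mechanism is monotone and ignores the metric, the history and the advertisers' identities.

The main technical step is the converse. We construct instances on which *every* fair allocation is matched, up to lower-order terms, by a fair distribution of exponents. A general $f$ imposes a separate condition at each distance, and our instances enforce all of these conditions simultaneously.

### Outline for the rest of the paper

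Section 2 reviews earlier work and Section 3 recalls the model. Section 4 treats a single category, Section 5 treats competition between categories, and Section 6 gives the main theorem. Section 7 lists open problems. The proofs are in the appendices.

## 2 Related Work

Individual fairness is due to Dwork et al. [6]. Dwork and Ilvento [7] studied its behavior under composition and introduced multiple-task fairness, which protects each ad separately. Our model comes from [3], as do the fairness bound for a fixed exponent and the inter-category mechanism. That paper shows that a fixed exponent is nearly optimal among proportional allocation mechanisms. Mixtures of exponents lie outside that class.

Chawla and Jagadeesan [4] obtain a constant approximation under multiple-task fairness through inverse proportional allocation. By mixing it with the uniform allocation, they handle a broad class of constraints up to a logarithmic loss. They observe that their rule need not be total variation fair, and they adapt it to restricted collections of sets. Chawla, Rezvan and Sauerberg [5] extend both proportional and inverse proportional allocation to several slots. Other notions of fair advertising appear in [2, 12].

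Proportional allocation is the exponential mechanism [13] applied to log-bids, so our problem is related to smooth selection. The closest result there is by Epasto, Mahdian, Mirrokni and Zampetakis [8]. They show that additive error $\delta$ among $k$ options requires, and can be achieved with, an $(\ell_\infty,\ell_1)$-Lipschitz constant of order $(\log k)/\delta$. Running such a rule on log-bids and diluting it with the uniform allocation already gives a fraction of order $1/\log k$ for a fixed $f_l$. What we add is the exact leading term for each nonlinear constraint, with a matching bound against mechanisms that know the whole instance. Goldberg, Fanti and Shah [11] study smooth selection when inputs are compared in $\ell_1$.

Our proofs use three classical tools: the thermodynamic integration identity (see [10]), Barker's reversible transition rule [1], and Fan's minimax theorem [9].

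## 3 Advertising and Fairness Models

We follow [3], except that $k\ge2$ bounds the number of advertisers *per category*. There are $c$ categories and a finite set $U$ of users. Category $j$ has a pseudometric $\mathbf d^j:U\times U\to[0,1]$. User $u$ receives a bid $b_u^i\ge0$ from each advertiser $i$, and names a nonempty set $S_u$ of at most $C$ preferred categories.

An allocation consists of probabilities $p_u^i$ with $\sum_i p_u^i\le1$. Its *ratio* is

$$\frac{\sum_u\sum_i p_u^i b_u^i}{\sum_u\max_i b_u^i}.$$

The numerator is the utility and the denominator is the unfair optimum. A mechanism's **fair value** is the infimum of its ratio over instances obeying the bid ratio constraint of Section 4.1. Its **relaxed fair value** is defined in the same way, counting in both numerator and denominator only the advertisers in each user's preferred categories.

An *online* mechanism fixes $p_u$ when $u$ arrives. It may use the entire history and the distances from $u$ to earlier users, but it knows nothing about future arrivals. An *oblivious* mechanism uses only the current bids and preferred set, and treats the advertisers in a category symmetrically. A mechanism is *monotone* if $p_u^i$ is nondecreasing in $b_u^i$. A monotone oblivious mechanism can be made truthful by payments [14].

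**Definition 1 (Total variation fairness).** A single-category allocation is total variation fair if $\left|\sum_{i\in S}(p_u^i-p_v^i)\right|\le\mathbf d(u,v)$ for all users $u,v$ and all sets $S$ of advertisers.

Write $q_u^j$ for the total probability that $u$ receives in category $j$.

**Definition 2 (Inter-category envy-freeness).** An allocation is $\beta$-envy-free if $\sum_{j\in S_u}q_v^j\le\beta\sum_{j\in S_u}q_u^j$ for all $u,v$.

**Definition 3 (Compositional fairness).** An allocation is compositionally fair with envy parameter $\beta$ if it is $\beta$-envy-free and, in each category $j$, the conditional probabilities $p_u^i/q_u^j$ are total variation fair for $\mathbf d^j$ among the users with $q_u^j>0$.

## 4 Intra-category fairness

This section concerns one category. Section 4.1 defines the quantity $V_f$. Section 4.2 shows that no mechanism can substantially exceed it, and Section 4.3 attains it. Section 4.4 draws some consequences.

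### 4.1 Fairness in bids

**Definition 4.** A *bid ratio constraint* is a continuous, strictly increasing map $f:[0,1]\to[1,\infty]$ with $f(0)=1$ and $f(1)=\infty$. Bids obey $f$ if $b_u^i\le f(\mathbf d(u,v))\,b_v^i$ for all $i$ and all $u,v$ with $\mathbf d(u,v)<1$. The constraint is *super-multiplicative* if $f(d+d')\ge f(d)f(d')$ whenever $d+d'\le1$.

All constraints below are assumed super-multiplicative. It is convenient to work with the *modulus* $\omega(t)=f^{-1}(e^t)$, the least distance at which bids may differ by a factor $e^t$. Super-multiplicativity makes $\omega$ subadditive, so

$$\omega(t')\le\lceil t'/t\rceil\,\omega(t)\le(1+t'/t)\,\omega(t)\qquad(t,t'>0).\tag{2}$$

Every concave modulus is subadditive. Examples are the modulus $\tanh(lt/2)$ of $f_l$ and the modulus $1-e^{-2\ell t}$ used in [4, 5].

**Definition 5 (The exponent game).** Let $\mathcal M_f$ be the set of probability measures $\mu$ on $[0,\infty)$ such that

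$$\int\tanh(\rho t/2)\,d\mu(\rho)\le\omega(t)\quad\text{for all }t>0.$$

For $L>0$, let $\Theta_L$ be the set of continuous, nonincreasing functions $\theta:[0,\infty)\to[0,\infty)$ with $\int_0^\infty\theta\le L$. Define

$$V_f(L)=\sup_{\mu\in\mathcal M_f}\ \inf_{\theta\in\Theta_L}\int e^{-\theta(\rho)}\,d\mu(\rho).$$

The platform chooses a distribution $\mu$ of exponents. The adversary chooses the loss $\theta(\rho)$ in log-bid suffered at each exponent, subject to a total budget $L$.

**Lemma 1.**

(a) *The supremum is attained, and $V_f(L)=\inf_{\theta\in\Theta_L}\max_{\mu\in\mathcal M_f}\int e^{-\theta}d\mu$.*

(b) *If $0<L'\le L$, then $V_f(L)\le V_f(L')\le(L/L')V_f(L)$.*

(c) *$\dfrac{\omega(2/L)}{2e}\le V_f(L)\le\dfrac{\omega(2/L)}{\tanh1}$.*

The game can be solved explicitly for the constraints of [3].

**Proposition 2.**

(a) *Let $l>0$ and $T=L/l$. Then $V_{f_l}(L)=(1-e^{-T})/T$. An optimal $\mu$ is the law of*

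$$\rho=L\cdot\frac{e^{-z}-e^{-T}}{1-(1+T)e^{-T}},\qquad z\text{ uniform on }[0,T].$$

(b) *If $\omega(t)/t\to a\in(0,\infty)$ as $t\to0$, then $L\,V_f(L)\to2a$ as $L\to\infty$.*

### 4.2 Upper bounds on fair value for all mechanisms

Let $\eta_k=4(\ln\ln k)^2/\ln k$.

**Theorem 3.** *There is an absolute constant $k_0$ with the following property. If $k\ge k_0$ and $\omega(1)\ge1/\ln k$, there is a finite instance with $k$ advertisers and positive bids obeying $f$, on which every total variation fair allocation has ratio at most $(1+\eta_k)V_f(\ln k)$.*

The bound therefore applies to offline mechanisms that know the metric. The hypothesis on $\omega(1)$ holds for each fixed $f$ once $k$ is large. It holds for all $f_l$ with $l\ge1$ once $k\ge9$, so $l$ may grow with $k$.

The proof turns a strategy $\theta$ of the adversary into a log-concave distribution of log-bids. For each step size $t$, we couple two random users so that every log-bid moves by at most $t$. Suppose that, near some bid level, the density of bidders grows at exponential rate $\rho$ as the log-bid decreases. Each unit of probability allocated at that level then uses about $\tanh(\rho t/2)$ of the fairness budget $\omega(t)$. The rate $\rho$ does not depend on $t$, so any fair allocation yields a nearly feasible strategy in the exponent game.

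### 4.3 Mechanisms for general bid ratio constraints

For $\rho\ge0$, let $\mathrm{PA}_\rho$ select each positive bid $b_i$ with probability proportional to $b_i^\rho$. If all bids are zero, it selects uniformly.

**Mechanism 1 (Random-exponent allocation).** Fix a measure $\mu\in\mathcal M_f$ attaining $V_f(\ln k)$. For each user, draw $\rho\sim\mu$ and run $\mathrm{PA}_\rho$. The allocation is $p_u=\int\mathrm{PA}_\rho(b_u)\,d\mu(\rho)$.

**Theorem 4.** *For every $k\ge2$, Mechanism 1 is oblivious and monotone, and it always fills the slot. It is total variation fair whenever the bids obey $f$. On every bid vector, its utility is at least $V_f(\ln k)$ times the highest bid.*

Randomizing helps because different exponents have different worst cases. For any one bid vector, the expected loss in log-bid, integrated over all exponents, is at most $\ln k$.

#### Protection against splitting

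The mechanism of [3] is also *split-proof*: replacing a bid $x+y$ by two bids $x$ and $y$ never increases their combined allocation. Exponents below $1$ lack this property, but they can be avoided. Here $k$ is a fixed bound on the number of submitted bids.

**Proposition 5.** *There are split-proof, oblivious, monotone, total variation fair mechanisms with the following guarantees on every bid vector.*

(a) *If $k\ge k_0$ and $\omega(1)\ge1/\ln k$, a fraction $\left(1-O\left(\frac{\ln\ln k}{\ln k}\right)\right)V_f(\ln k)$ of the highest bid. This mechanism may leave the slot empty.*

(b) *If $f=f_l$ with $l>1$, a fraction $(l-1)(1-k^{-1/(l-1)})/\ln k$. This mechanism always fills the slot.*

### 4.4 Discussion

For $k\ge4$ and $l\ge1$, two applications of Jensen's inequality give

$$V_{f_l}(\ln k)=\int_0^1k^{-x/l}\,dx>k^{-1/(2l)}\ge(2/k)^{1/l}\ge(k-1)^{-1/l}\frac{k-1}{k}+\frac1k.$$

So Theorem 4 improves the guarantee of [3] throughout its stated range. A better analysis of $\mathrm{PA}_l$ could not close the gap for large $k$. With one bid equal to $1$ and the rest equal to $x=(k-1)^{-1/(l+1)}$, its utility is $2/(1+1/x)\le2x$.

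For fixed $l$, the optimal fair value is asymptotic to $l/\ln k$. For the modulus $1-e^{-2\ell t}$ of [4], it is asymptotic to $4\ell/\ln k$. For the non-Lipschitz modulus $(1-e^{-t})^\alpha$ with $0<\alpha<1$, it has order $(\ln k)^{-\alpha}$. These optimality statements are asymptotic. For small $k$, the exact fair value of a fixed exponent can exceed $V_f(\ln k)$.

The loss is governed by the size of the protected sets. Call an allocation *$m$-subset fair* if Definition 1 holds for all $S$ with $|S|\le m$.

**Theorem 6.** *Let $k\ge m\ge k_0$ and $\omega(1)\ge1/\ln m$. Every $m$-subset fair mechanism, even an offline one, has fair value at most $(1+\eta_m)V_f(\ln m)$. Some oblivious, monotone, $m$-subset fair mechanism has fair value at least $\left(1-O\left(\frac{\ln\ln m}{\ln m}\right)\right)V_f(\ln m)$, independently of $k$.*

## 5 Inter-category fairness

To divide probability between categories we use the equal-spread mechanism of [3]. Put $\Gamma_n=\sum_{a=1}^n\beta^{-a}$, so that $\gamma=1/(1+\Gamma_C)$.

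**Mechanism 2 (Equal spread [3]).** Give probability $\gamma$ to the category containing the highest bid. Give $\gamma\,\Gamma_{|S_u|}/|S_u|$ to every other category in $S_u$. If several categories tie for the highest bid, average over them.

**Lemma 7 ([3]).** *Mechanism 2 is feasible and $\beta$-envy-free.*

It is shown in [3] that $\gamma$ is optimal when each category has one advertiser. With larger categories, a mechanism might hope to pay only the worse of the inter-category and intra-category losses. The next lemma shows that it must pay their product.

**Lemma 8.** *Let $I$ be a finite single-category instance with $k$ advertisers and positive bids obeying $f$. Suppose every total variation fair allocation on $I$ has ratio at most $v$. Then every compositionally fair online mechanism has relaxed fair value at most $v$. If $c>C$, it has fair value at most $\gamma v$.*

The proof places a copy of $I$ at each stage of the nested-preference construction of [3].

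## 6 Compositional fairness

We compose the two stages as in [3].

**Mechanism 3.** Choose a category by Mechanism 2. Then choose an advertiser within it by Mechanism 1.

**Theorem 9 (Main theorem).** *Let $f$ be a super-multiplicative bid ratio constraint, obeyed in each category with respect to that category's metric. Let $\beta\ge1$ and $k\ge2$.*

(a) *Mechanism 3 is oblivious, monotone and compositionally fair with envy parameter $\beta$. Its fair value is at least $\gamma V_f(\ln k)$. For $f=f_l$ this equals*

$$\frac{1}{1+\beta^{-1}+\dots+\beta^{-C}}\cdot\frac{l\,(1-k^{-1/l})}{\ln k}.$$

(b) *If $c>C$, $k\ge k_0$ and $\omega(1)\ge1/\ln k$, no online mechanism that is compositionally fair with envy parameter $\beta$ has fair value above $(1+\eta_k)\,\gamma V_f(\ln k)$.*

(c) *Both statements hold for the relaxed fair value with $\gamma$ replaced by $1$, if the first stage instead selects the preferred category with the highest bid.*

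For $f_l$ with $l>1$, the second stage can be replaced by the mechanism of Proposition 5(b). That stage is then split-proof, and (a) holds with $l-1$ in place of $l$.

## 7 Future work

- *Small markets.* Our error term is useful only for very large $k$, and we do not determine the exact optimum for a given $k$.
- *Offline mechanisms with several categories.* Theorem 3 is an offline bound, but Lemma 8 uses online arrivals. An offline mechanism could avoid some constraints by giving a category probability zero for selected users. We do not know whether this helps.
- *Splitting with a full slot.* Is the loss from $l$ to $l-1$ in Proposition 5(b) necessary?

## References

[1] A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics* 18, 1965.

[2] L. E. Celis, A. Mehrotra, N. K. Vishnoi. Toward controlling discrimination in online ad auctions. ICML 2019.

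[3] S. Chawla, C. Ilvento, M. Jagadeesan. Multi-category fairness in sponsored search auctions. FAT* 2020. arXiv:1906.08732.

[4] S. Chawla, M. Jagadeesan. Individual fairness in advertising auctions through inverse proportionality. ITCS 2022. arXiv:2003.13966.

[5] S. Chawla, R. Rezvan, N. Sauerberg. Individually-fair auctions for multi-slot sponsored search. FORC 2022. arXiv:2204.04136.

[6] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS 2012.

[7] C. Dwork, C. Ilvento. Fairness under composition. ITCS 2019.

[8] A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. NeurIPS 2020. arXiv:2010.11450.

[9] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences* 39, 1953.

[10] A. Gelman, X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statistical Science* 13, 1998.

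[11] A. Goldberg, G. Fanti, N. B. Shah. Smooth partial lotteries for stable randomized selection. arXiv:2605.20069, 2026.

[12] M. P. Kim, A. Korolova, G. N. Rothblum, G. Yona. Preference-informed fairness. ITCS 2020.

[13] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[14] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.

## A Proofs for Section 4

We write $V=V_f$ and $\sigma(x)=1/(1+e^{-x})$, so that $2\sigma(x)-1=\tanh(x/2)$. All constants in $O(\cdot)$ are absolute.

### A.1 Proofs for Section 4.1

**Proof of Lemma 1.** (a) We use the following form of Fan's theorem [9]. Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $Y$ be a nonempty convex set. If $F:X\times Y\to\mathbb R$ is continuous and concave in $x$ and convex in $y$, then $\max_x\inf_yF=\inf_y\max_xF$.

The set $\mathcal M_f$ is convex and contains the point mass at $0$. It is weakly closed because $\rho\mapsto\tanh(\rho t/2)$ is bounded and continuous. It is tight because $\mu([R,\infty))\le\omega(2/R)/\tanh1\to0$ as $R\to\infty$. Hence it is weakly compact. The set $\Theta_L$ is convex. The payoff is continuous and affine in $\mu$ and convex in $\theta$, so the theorem applies.

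(b) The first inequality holds because $\Theta_{L'}\subseteq\Theta_L$. For the second, let $a=L/L'$ and let $\mu$ be optimal for $L'$. With probability $1/a$ play $a\rho$, where $\rho\sim\mu$, and otherwise play $0$. This is feasible since $\tanh(ax)\le a\tanh x$. If $\theta\in\Theta_L$, then $\theta(a\,\cdot)\in\Theta_{L'}$, so the payoff is at least $V(L')/a$.

(c) Play $\rho=L$ with probability $\alpha=\omega(2/L)/2$, and otherwise play $0$. By (2) and monotonicity, $\omega(t)\ge\alpha\min(1,Lt/2)$, so this is feasible. Every $\theta\in\Theta_L$ has $\theta(L)\le1$, so the payoff is at least $\alpha/e$.

For the upper bound, take $\theta(\rho)=\min\{K,\max(0,\ln(L/\rho))\}$, which lies in $\Theta_L$. Then

$$e^{-\theta(\rho)}\le e^{-K}+\min(1,\rho/L)\le e^{-K}+\frac{\tanh(\rho/L)}{\tanh1}.$$

Integrate against $\mu\in\mathcal M_f$ and let $K\to\infty$. ∎

**Proof of Proposition 2.** (a) A probability measure lies in $\mathcal M_{f_l}$ exactly when its mean is at most $l$. Sufficiency is Jensen's inequality. Necessity follows by dividing the constraint by $t$ and applying Fatou's lemma as $t\to0$.

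Put $A=L/(1-(1+T)e^{-T})$ and $\rho(z)=A(e^{-z}-e^{-T})$. Then $\int_0^T\rho(z)\,dz=L$, so the stated law $\mu^*$ has mean $l$. Let

$$\theta^*(\rho)=\max\{0,\,-\ln(e^{-T}+\rho/A)\}.$$

On $J=[0,\rho(0)]$ this is the inverse function of $\rho(z)$, and it vanishes outside $J$. Hence $\int\theta^*=L$, and $\mu^*$ has density $e^{\theta^*}/(AT)$ on $J$.

For any $\theta\in\Theta_L$, the inequality $e^{-\theta}\ge e^{-\theta^*}(1+\theta^*-\theta)$ gives

$$\int e^{-\theta}d\mu^*\ge\frac1T\int_0^Te^{-z}dz+\frac1{AT}\int_J(\theta^*-\theta)\,d\rho\ge\frac{1-e^{-T}}T.$$

Conversely, any $\mu$ with mean at most $l$ satisfies $\int e^{-\theta^*}d\mu\le e^{-T}+l/A=(1-e^{-T})/T$.

(b) By Fatou's lemma, every $\mu\in\mathcal M_f$ has mean at most $2a$. Part (a) then gives $V(L)\le2a/L$.

Now fix $0<a'<a$ and $T>0$, and choose $t_0>0$ with $\omega(t)\ge a'\min(t,t_0)$ for all $t$. Let $l=L/T$, with $L$ so large that $2/l\le t_0$. Play the law from (a) with probability $2a'/l\le a't_0\le1$, and otherwise play $0$. This is feasible because $(2a'/l)\tanh(lt/2)\le a'\min(t,t_0)$. Its payoff is at least $2a'(1-e^{-T})/L$. Let $L\to\infty$, and then let $a'\to a$ and $T\to\infty$. ∎

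### A.2 Proofs for Section 4.2

**Proof of Theorem 3.** Let $L=\ln k$ be sufficiently large, and set

$$\varepsilon=1/L,\quad R=L^2,\quad M=\ln(2L),\quad D=3\ln L,\quad L'=L-3\ln^2L.$$

Choose an integer $n$ such that $s=D/n\le L^{-5}$. The hypothesis $\omega(1)\ge1/L$, together with (2) and Lemma 1(c), gives

$$\omega(t)\ge\frac{\min(t,1)}{2L},\qquad V(L)\ge\frac1{2eL^2}.\tag{3}$$

By Lemma 1(a), we can fix $\theta\in\Theta_{L'}$ such that

$$\int e^{-\theta}d\mu\le(1+\varepsilon)V(L')\quad\text{for all }\mu\in\mathcal M_f.\tag{4}$$

*Step 1: the instance.* For $x\ge0$ define

$$h(x)=\int_0^R\min\{x,\ \theta(\rho)+M/\rho\}\,d\rho.$$

This function is concave and nondecreasing, with $h(0)=0$. Moreover,

$$h(D)\le L'+\int_0^R\min(D,M/\rho)\,d\rho=L'+M+M\ln\frac{RD}M=L-(1-o(1))\ln^2L.\tag{5}$$

Give each level $j\in\{0,\dots,n-1\}$ the weight $e^{h(js)}$, and give level $n$ the weight $L^2ne^{h(D)}$. Let $\pi$ be the probability distribution proportional to these weights.

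The users are the vectors $X\in\{0,\dots,n\}^k$. Advertiser $i$ bids $e^{-sX_i}$ on $X$, and

$$\mathbf d(X,Y)=\omega(s\|X-Y\|_\infty).$$

This is a metric because $\omega$ is increasing and subadditive, and the bids obey $f$. For now, weight the users by the product measure $\pi^{\otimes k}$.

At least $\varepsilon n/D$ levels satisfy $js\le\varepsilon$, and each has weight at least $1$. The total weight is at most $2L^2ne^{h(D)}$. By (5), the expected number of advertisers at these levels is at least

$$\frac{e^{L-h(D)}}{2L^3D}\ge\ln L.$$

By independence, there is no such advertiser with probability at most $e^{-\ln L}=\varepsilon$. Therefore

$$\mathbb E\max_ie^{-sX_i}\ge(1-\varepsilon)e^{-\varepsilon}.\tag{6}$$

*Step 2: an exponent for each level.* For $j<n$, let $r_j$ be the largest $\rho\in[0,R]$ with $\theta(\rho)\ge js$, or $0$ if there is none. If $r_j<R$, continuity gives $\theta(r_j)\le js$. If $r_j=R$, then $\theta(r_j)\le L'/R\le\varepsilon$. In both cases,

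$$e^{-js}\le e^{\varepsilon}e^{-\theta(r_j)}.\tag{7}$$

For $t>0$, put $A_j=h(js+t)-h(js)$. If $0<\rho\le r_j$, then $\theta(\rho)+M/\rho\ge js+M/r_j$. Restricting the integral for $A_j$ to these $\rho$ gives $A_j\ge\min(r_jt,M)$, which also holds when $r_j=0$. Since $\tanh(M/2)\ge1-\varepsilon$,

$$\tanh(A_j/2)\ge(1-\varepsilon)\tanh(r_jt/2).\tag{8}$$

*Step 3: a coupling at each scale.* Let $t=as$ for a positive integer $a$. We define a symmetric distribution on pairs of levels, with both marginals equal to $\pi$, using Barker's rule [1]. For every $j<n$, put mass $\pi_j\sigma(A_j)$ on each of the ordered pairs $(j,\min(j+a,n))$ and $(\min(j+a,n),j)$. Put the remaining mass of each level on the diagonal.

We must check that this remaining mass is nonnegative. Let $\pi_jP_j^+$ and $\pi_jP_j^-$ be the total masses of the pairs $(j,j')$ with $j'>j$ and $j'<j$, respectively.

For $j<n$ we have $P_j^+=\sigma(A_j)$. If also $j<a$, then $P_j^-=0$. If $a\le j<n$, concavity of $h$ gives $A_{j-a}\ge A_j$, so

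$$P_j^-=e^{-A_{j-a}}\sigma(A_{j-a})=1-\sigma(A_{j-a})\le1-\sigma(A_j).$$

Thus, for all $j<n$,

$$P_j^++P_j^-\le1,\qquad P_j^+-P_j^-\ge\tanh(A_j/2).\tag{9}$$

At the last level, $P_n^+=0$ and

$$P_n^-\le\frac{\min(a,n)}{L^2n}\le\frac{\min(t,1)}{L^2}\le2\varepsilon\,\omega(t)\le1,\tag{10}$$

where we used $D\ge1$ and (3). So the distribution is well defined.

*Step 4: applying fairness.* Fix any total variation fair allocation $p$. Let

$$\nu_j=\mathbb E\sum_ip_X^i\,\mathbf 1[X_i=j]$$

be the average probability it allocates at level $j$. Then $\sum_j\nu_j\le1$.

Draw the pairs $(X_i,Y_i)$ independently from the distribution of Step 3, and let $S=\{i:X_i<Y_i\}$. Every outcome has $\mathbf d(X,Y)\le\omega(t)$, so

$$\sum_{i\in S}p_X^i-\sum_{i\in S}p_Y^i\le\omega(t).$$

Independence and symmetry give $\Pr(i\in S\mid X)=P^+_{X_i}$ and $\Pr(i\in S\mid Y)=P^-_{Y_i}$. Taking expectations,

$$\sum_{j=0}^n\nu_j(P_j^+-P_j^-)\le\omega(t).$$

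Combining this with (8), (9) and (10), we obtain, for every positive multiple $t$ of $s$,

$$B(t):=\sum_{j<n}\nu_j\tanh(r_jt/2)\le\frac{1+2\varepsilon}{1-\varepsilon}\,\omega(t).\tag{11}$$

*Step 5: extension to all $t>0$.* The function $B(t)/t$ is nonincreasing. If $t\ge s/\varepsilon$, round $t$ down to a multiple $t'\ge(1-\varepsilon)t$ of $s$. Then (11) gives $B(t)\le B(t')/(1-\varepsilon)\le(1+O(\varepsilon))\omega(t)$.

If $t<s/\varepsilon$, put $t_0=s/\varepsilon^2$. The previous case applies to $t_0$, and we have $t/t_0\le\varepsilon$ and $Rt_0\le\varepsilon$. Using $\tanh x\le x\le(1+x)\tanh x$ and then (2),

$$B(t)\le(1+\varepsilon)\frac t{t_0}B(t_0)\le(1+O(\varepsilon))\frac t{t_0}\omega(t_0)\le(1+O(\varepsilon))\,\omega(t).$$

Hence $B\le\kappa\,\omega$ everywhere, for some $1\le\kappa\le1+O(\varepsilon)$.

*Step 6: the utility.* Let $\mu$ put mass $\nu_j/\kappa$ at $r_j$ for each $j<n$, and its remaining mass at $0$. By Step 5, $\mu\in\mathcal M_f$. By (7) and (4), the expected utility of $p$ is

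$$\sum_{j=0}^n\nu_je^{-js}\le e^{-D}+\kappa e^{\varepsilon}\int e^{-\theta}d\mu\le L^{-3}+(1+O(\varepsilon))V(L').$$

By (3), $L^{-3}\le2e\varepsilon V(L)$. By Lemma 1(b) and (6), the ratio of $p$ is therefore at most

$$\frac{1+O(1/L)}{1-3(\ln^2L)/L}\,V(L),$$

which is strictly less than $(1+\eta_k)V(L)$ for large $L$.

Finally we remove the weights. Replace each $X$ by $\lceil N\pi^{\otimes k}(X)\rceil$ copies at mutual distance zero. A fair allocation treats the copies identically. As $N\to\infty$, its ratio converges to the weighted ratio, uniformly over allocations. A sufficiently large $N$ gives the required instance. ∎

### A.3 Proofs for Section 4.3

We use the following estimate, which is the core of the fairness proof in [3].

**Fact 10.** *Let $P,Q\ge0$, not both zero. If each is multiplied by a factor in $[e^{-x},e^x]$, then $P/(P+Q)$ changes by at most $\tanh(x/2)$.*

**Proof.** If $P$ or $Q$ is zero, nothing changes. Otherwise the ratio is $\sigma(\ln(P/Q))$, and the argument of $\sigma$ moves by at most $2x$. Since $\sigma'$ is even and decreasing on $[0,\infty)$, the change is at most $\sigma(x)-\sigma(-x)=\tanh(x/2)$. ∎

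**Proof of Theorem 4.** Each $\mathrm{PA}_\rho$ is oblivious and monotone and fills the slot. Mixtures keep these properties.

For fairness, take users at distance $d<1$, since distance $1$ imposes no condition. Put $t=\ln f(d)$. The two bid vectors have the same support, and their positive entries differ by factors of at most $e^t$. If all bids are zero, the allocations coincide. Otherwise, by Fact 10, the probability that $\mathrm{PA}_\rho$ gives to any set differs by at most $\tanh(\rho t/2)$. Averaging over $\mu$ bounds the difference by $\omega(t)=d$.

For utility, scale the highest bid to $1$ and write the positive bids as $e^{-x_i}$. Let

$$Z(\rho)=\sum_ie^{-\rho x_i},\qquad\theta_b(\rho)=-(\ln Z)'(\rho).$$

Then $\theta_b(\rho)$ is the mean of $x_i$ under $\mathrm{PA}_\rho$, and $-\theta_b'(\rho)$ is its variance. So $\theta_b$ is continuous, nonnegative and nonincreasing. Since $1\le Z\le k$,

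$$\int_0^\infty\theta_b=\ln Z(0)-\lim_{\rho\to\infty}\ln Z(\rho)\le\ln k.$$

Thus $\theta_b\in\Theta_{\ln k}$. By Jensen's inequality, $\mathrm{PA}_\rho$ has utility at least $e^{-\theta_b(\rho)}$. The mixture therefore has utility at least $\int e^{-\theta_b}d\mu\ge V(\ln k)$. ∎

**Proof of Proposition 5.** For $\rho\ge1$ we have $x^\rho+y^\rho\le(x+y)^\rho$, so $\mathrm{PA}_\rho$ is split-proof whenever some bid is positive. When all bids are zero, give each of the $k$ bid positions probability $1/k$, and regard zero bids as indivisible. It therefore suffices to use only exponents $\rho\ge1$. Let $L=\ln k$.

(a) Take $\mu$ optimal for the budget $L+5\ln L$, and leave the slot empty when $\rho<1$. The fairness proof of Theorem 4 still applies. Let $g(\rho)=\min\{1,\max(0,2-\rho)\}$. Then $\theta_b+3(\ln L)g\in\Theta_{L+5\ln L}$, so

$$V(L+5\ln L)\le L^{-3}+\int_{\rho\ge1}e^{-\theta_b}d\mu.$$

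The last integral is a lower bound on the utility. Now apply Lemma 1(b) and (3).

(b) Use the exponent $1+\rho$, where $\rho$ has the law of Proposition 2(a) for $f_{l-1}$. Its mean is $l$, so its law lies in $\mathcal M_{f_l}$. Since $\theta_b(1+\rho)\le\theta_b(\rho)$, the utility is at least $V_{f_{l-1}}(L)$. ∎

### A.4 Proofs for Section 4.4

**Proof of Theorem 6.** For the upper bound, use the instance of Theorem 3 with $m$ advertisers, and let all others bid zero.

For the mechanism, put $L=\ln m$ and $N=\lceil mL^3\rceil$. Draw $\rho$ from a measure $\mu$ attaining $V(\ln N)$. If at most $N$ bids are positive, run $\mathrm{PA}_\rho$, to which the proof of Theorem 4 applies. Users at distance below $1$ have the same positive bidders, so we may treat the other case separately.

Suppose more than $N$ bids are positive. Discard the zero bids, write $y_i=\ln b_i$, and let $\tau$ be the $N$-th largest $y_i$. Define clipped linear weights (compare [11])

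$$z_i=\min\{1,\max(0,L(y_i-\zeta))\},$$

where $\zeta$ is the largest number for which $\sum_iz_i=N$. Set

$$w=e^{\rho\tau},\quad w_i=\max(e^{\rho y_i},w),\quad Z=Nw+\sum_i(w_i-w),\quad p_i=\frac{w_i-w+wz_i}Z.$$

The $p_i$ are nonnegative and sum to $1$.

*Utility.* Let $H$ be a set of $N$ highest bidders, so that $Z=\sum_{i\in H}b_i^\rho$. The $n_1\le N$ bidders with $z_i=1$ belong to $H$. The remaining $z$-mass, $N-n_1$, lies on bids of at least $e^\zeta$. The other $N-n_1$ members of $H$ bid at most $e^{\zeta+1/L}$. Hence $\sum_iz_ib_i\ge e^{-1/L}\sum_{i\in H}b_i$.

It follows that $p$ earns at least $e^{-1/L}$ times the utility of $\mathrm{PA}_\rho$ on $H$. Averaging over $\mu$ gives a fraction $e^{-1/L}V(\ln N)$ of the highest bid. By Lemma 1(b), this is at least $(1-O((\ln L)/L))V(L)$.

*Fairness.* Both $\tau$ and $\zeta$ are nondecreasing in $y$ and commute with adding a constant to all coordinates. So if every $y_i$ changes by at most $t$, then so do $\tau$ and $\zeta$.

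Fix $S$ with $|S|\le m$, and define

$$P=\sum_{i\in S}w_i,\qquad Q=Nw+\sum_{i\notin S}(w_i-w),\qquad z_S=\sum_{i\in S}z_i.$$

Fewer than $N$ of the $w_i$ exceed $w$. Hence $Q$ is the sum of the $N$ largest numbers among $(w_i)_{i\notin S}$ and $N$ copies of $w$. Each of $P,Q,w$ therefore changes by a factor in $[e^{-\rho t},e^{\rho t}]$.

With $\xi=P/(P+Q)\in[0,1]$ and $\lambda=w/(P+Q)\in[0,1/N]$,

$$\sum_{i\in S}p_i=\frac{\xi-(|S|-z_S)\lambda}{1-|S|\lambda}.\tag{12}$$

The three variables change as follows.

- By Fact 10, $\xi$ changes by at most $\tanh(\rho t/2)$.
- The change in $\lambda$ is at most $(1-e^{-2\rho t})/N\le4\tanh(\rho t/2)/N$.
- The change in $z_S$ is at most $2mL\min(t,1)$.

On the box $[0,1]\times[0,1/N]\times[0,|S|]$, the partial derivatives of (12) in $\xi,\lambda,z_S$ have absolute values at most $1+O(m/N)$, $O(m)$ and $O(1/N)$. So (12) changes by at most

$$(1+O(L^{-3}))\tanh(\rho t/2)+O(L^{-2})\min(t,1).$$

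After averaging over $\mu$ and using (3), the change is at most $\kappa\,\omega(t)$, for some $1\le\kappa\le1+O(1/L)$. The final mechanism runs the above rule, in both cases, with probability $1/\kappa$. Otherwise it selects uniformly among all $k$ advertisers. It is $m$-subset fair and has the claimed utility.

*Monotonicity.* A zero bid gets nothing from the rule unless all bids are zero, so it suffices to raise a positive bid $b_i$. This weakly raises $\zeta$ and weakly lowers every other $z_j$, so it weakly raises $z_i$. Let $y^*$ be the $(N-1)$-th largest of the other log-bids.

- While $y_i\le y^*$, we have $p_i=z_iw/Z$, with $Z-w$ constant and $w$ nondecreasing.
- While $y_i\ge y^*$, we have $1-p_i=(Z-w_i+w(1-z_i))/Z$, with $w$ and $Z-w_i$ constant and $Z$ nondecreasing.

In both ranges $p_i$ is nondecreasing. ∎

## B Proofs for Section 5

**Proof of Lemma 7.** We include the argument of [3] for completeness. It suffices to consider a fixed choice of top category, since the bounds below survive averaging. The total probability is at most $\gamma(1+\Gamma_C)=1$.

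The sequence $\Gamma_n/n$ is nonincreasing and at most $1$. So a user with $n$ preferred categories receives at least $\gamma\Gamma_n$ on them. A user with $n'$ preferred categories receives, on any $n$ categories, at most

$$\gamma+\gamma\min(n-1,n')\frac{\Gamma_{n'}}{n'}\le\gamma(1+\Gamma_{n-1})=\beta\gamma\Gamma_n.\qquad∎$$

**Proof of Lemma 8.** Suppose $c>C$ and the mechanism has fair value greater than $r>0$.

For each $n\in\{0,\dots,C\}$ and each user $x$ of $I$, define a type $(n,x)$ as follows. Category $n+1$ bids on it as on $x$ in $I$, and all other bids are zero. Its preferred set is $\{1,\dots,n\}$, or $\{1\}$ if $n=0$. Call $n$ its *stage*.

In the metric of category $n+1$, two users of stage $n$ have their distance from $I$. A user of stage $n$ is at distance $1$ from users of other stages. All remaining distances are zero. This is a pseudometric, and the bids obey $f$.

Go through the types one at a time. Present copies of the current type until one earns at least $r$ times its highest bid, and call that copy *successful*. This takes finitely many steps. Otherwise the ratios on longer and longer prefixes would have limit superior at most $r$, contradicting the fair value.

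Every successful copy of stage $n$ has positive probability in category $n+1$. The conditional allocations of these copies therefore form a total variation fair allocation on all of $I$. So one of them, $u_n$, has conditional utility at most $v$ times its highest bid. Since $u_n$ is successful,

$$q_{u_n}^{n+1}\ge r/v.$$

Let $Q_n=\sum_{j\le n+1}q_{u_n}^j$. Then $Q_0\ge r/v$. For $n\ge1$, envy-freeness of $u_n$ towards $u_{n-1}$ gives $Q_n\ge r/v+Q_{n-1}/\beta$. Hence

$$1\ge Q_C\ge(r/v)(1+\Gamma_C),$$

so $r\le\gamma v$.

For the relaxed fair value, use stage $0$ alone. There the two benchmarks coincide, and $1\ge Q_0\ge r/v$. ∎

## C Proofs for Section 6

**Proof of Theorem 9.** (a) Mechanism 1 always fills the slot, so the category probabilities are those of Mechanism 2. They are $\beta$-envy-free by Lemma 7. The conditional allocations are total variation fair by Theorem 4.

With probability at least $\gamma$, the selected category contains a highest bid. By Theorem 4, the conditional utility there is at least $V_f(\ln k)$ times that bid. Proposition 2(a) gives the formula for $f_l$.

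Both stages are oblivious. Raising a bid cannot lower the probability of its category, because the top category receives $\gamma$ and any other receives a fixed amount that is at most $\gamma$. Nor can it lower the advertiser's conditional probability. So the mechanism is monotone.

(b) Apply Lemma 8 to the instance of Theorem 3.

(c) Under the modified first stage, with ties split evenly, each user receives probability $1$ on her preferred categories. So there is no envy. The rest follows as in (a) and (b), using the relaxed statement of Lemma 8. ∎
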